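# Infeasible Interior Point Differential Dynamic Programming Can Stall on Convex Problems, Even Next to the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the local convergence theorem for the Infeasible-IPDDP algorithm of Pavlov, Shames and Manzie can be extended. It cannot be made global. For every horizon $N\ge2$ we construct a scalar control problem, strongly convex in the inputs, and an open set of initial guesses from which the constraint violation stays above a positive constant, whatever step lengths, regularisation and barrier parameters are used. A sufficiently damped primal-dual Newton method converges from the same guesses. Stalling also occurs arbitrarily close to a regular solution. For a small fixed barrier parameter $\mu$, the worst-case radius from which some choice of step lengths and regularisation converges is $\Theta(\sqrt\mu)$ when the multipliers and slacks are taken from the central path, and $\Theta(\mu)$ when they are perturbed too. The results concern the iteration without a restoration phase or slack resets.

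## I. Introduction

Differential Dynamic Programming (DDP) [1] is often regarded as a stagewise form of Newton's method. Without constraints it converges quadratically near a solution [2], and a line search gives global convergence [3]. Pavlov, Shames and Manzie [4] added inequality constraints through primal-dual interior-point techniques. Their Infeasible-IPDDP algorithm accepts any initial inputs. They state a local quadratic convergence theorem for each fixed barrier parameter $\mu$ [4, Theorem 3], with an unspecified radius, and leave global convergence open.

Later work has changed the algorithm. Variants with terminal or equality constraints appear in [5], [6]. Xu, Gould and Shames [7] replace the value gradient by a costate in the second-order terms, and support this by a local convergence proof and experiments. Xu and Shames [8] prove global convergence of the resulting FilterDDP method, assuming among other things bounded Hessian approximations and a successful restoration phase. These results do not decide the question for the iteration of [4].

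Two lines of work in nonlinear programming are close to ours. The first concerns false convergence. Wächter and Biegler [9] gave a nonconvex problem on which a class of line-search interior-point methods stalls, because the linearised constraints cannot be met within the bounds; see also [10]. The second concerns the dependence of the Newton basin on $\mu$. At a regular solution its radius is $\Theta(\mu)$ for the primal barrier system and is bounded away from zero for the primal-dual system [11]; see also [12].

We show that Infeasible-IPDDP has a failure of its own. It occurs on convex problems whose linearised constraints are always strictly feasible, and on which Newton's method succeeds. The value gradient contains the constraint violation divided by the slack, and DDP multiplies this gradient by the curvature of the dynamics. The step then removes too little of the violation, the shortfall is taken from the slack, and the effect grows as the slack shrinks. We prove that no choice of the algorithm's parameters stops this on our example, which answers the question of [4] negatively for the infeasible variant. We also find the exact order of the worst-case local basin. The local stalling results assume that the barrier parameter stays small.

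Section II fixes the problem. Section III gives a local convergence theorem with explicit dependence on $\mu$, and a matching stalling theorem for a class of state-constrained problems. Section IV contains the counterexample to global convergence and an example that stalls at distance $O(\mu)$ from the solution.

## II. Preliminaries

For a given $x_0$, consider
$$
\min\ \sum_{t=0}^{N-1}q(x_t,u_t)+p(x_N)\quad\text{s.t.}\quad x_{t+1}=f(x_t,u_t),\ \ c(x_t,u_t)\le0,\ \ 0\le t<N .
$$
The data are three times continuously differentiable and may depend on $t$. Eliminating the states gives a cost $J(\mathbf u)$ and a stacked constraint vector $\mathbf c(\mathbf u)$ with Jacobian $A$. We call the problem convex if $J$ and the components of $\mathbf c$ are convex. Put $W(\mathbf u,\mathbf s)=\nabla_{\mathbf u}^2(J+\mathbf s^T\mathbf c)$.

An iterate is a tuple $w=(\mathbf u,\mathbf s,\mathbf y)$ of inputs, multipliers and slacks. It is *positive* if $\mathbf s,\mathbf y>0$. With $S=\operatorname{diag}[\mathbf s]$, $Y=\operatorname{diag}[\mathbf y]$ and $\mathbf r=\mathbf c+\mathbf y$, the perturbed KKT system is
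$$
F(w):=\big(\nabla J+A^T\mathbf s,\ \mathbf r,\ S\mathbf y-\mu\mathbf 1\big)=0 .
$$

**Assumption 1.** The problem has a *regular* solution $w^\star$, that is, a KKT point with linearly independent active constraint gradients, strict complementarity, and $W$ positive definite on the null space of those gradients.

Then $F'(w^\star)$ is nonsingular, and for small $\mu>0$ the system has a positive solution $w^\mu=w^\star+O(\mu)$ [13]. Active constraints have $s_i^\mu\asymp1$ and $y_i^\mu\asymp\mu$. For inactive constraints the orders are reversed.

**Remark 1 (Conventions).** The indices $t,j$ denote stages, $i$ a scalar constraint, and $k$ an iteration. A superscript $+$ marks the next iterate, $\Delta x=x^+-x$, and $z=(x,u)$. The positive constants $C$ and $\kappa$, and those implied by $O(\cdot)$ and $\asymp$, may change between lines. They depend on the problem, but not on the iterate or the algorithm's parameters.

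## III. Infeasible-Interior-Point DDP and Its Basin

### A. The iteration

We recall [4, Section III-C], with the line search and regularisation used there. For a positive iterate define
$$
D=Y^{-1}S,\qquad \boldsymbol\nu=Y^{-1}(S\mathbf r+\mu\mathbf 1).
$$

*1) Backward pass.* Choose $\rho\ge0$. Starting from $V_x^N=p_x$ and $V^N_{xx}=p_{xx}$, compute
$$
\begin{aligned}
\hat Q^t_z&=q_z+c_z^T\nu_t+f_z^TV_x^{t+1},\\
\hat Q^t_{zz}&=G_t+c_z^TD_tc_z+f_z^TV_{xx}^{t+1}f_z,\qquad G_t=q_{zz}+s_t\cdot c_{zz}+V_x^{t+1}\cdot f_{zz},\\
[\alpha_t\ \ \beta_t]&=-(\hat Q^t_{uu}+\rho I)^{-1}[\hat Q^t_u\ \ \hat Q^t_{ux}],\\
V_x^t&=\hat Q^t_x+\hat Q^t_{xu}\alpha_t,\qquad V_{xx}^t=\hat Q^t_{xx}+\hat Q^t_{xu}\beta_t .
\end{aligned}\tag{1}
$$

*2) Forward pass.* Choose $\gamma\in(0,1]$. Starting from $\Delta x_0=0$, compute
$$
\begin{aligned}
\Delta u_t&=\gamma\alpha_t+\beta_t\Delta x_t,& x_{t+1}^+&=f(x_t^+,u_t^+),\\
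y_t^+&=y_t-\gamma r_t-c_z\Delta z_t,& s_t^+&=(1-\gamma)s_t+\gamma\nu_t+D_tc_z\Delta z_t .
\end{aligned}\tag{2}
$$

**Definition 1.** A *run* is a sequence of positive iterates generated by (1)–(2), with any $\mu>0$, $\rho\ge0$ and $\gamma\in(0,1]$ at each iteration for which all $\hat Q_{uu}^t+\rho I\succ0$.

This covers every merit function, filter and barrier schedule, since these only select the three parameters.

**Definition 2.** $R_{\rm all}(\mu)$ is the supremum of the radii $R$ such that, from every positive $w$ with $\|w-w^\mu\|\le R$, some run with fixed $\mu$ converges to $w^\mu$. $R_{\rm warm}(\mu)$ is defined in the same way for starting points $(\mathbf u,\mathbf s^\mu,\mathbf y^\mu)$.

### B. Properties near the central path

Fix $t$, and follow $\delta x_{j+1}=f_z\delta z_j$ from $\delta x_t=\xi$ with inputs $v=(\delta u_t,\dots,\delta u_{N-1})$. The constraints of stages $t,\dots,N-1$ vary by $B_t\xi+A_tv$, where $A_t$ is a block of columns of $A$ and the rows of earlier stages are zero. Define $H_t$ and $K_t$ by
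$$
\sum_{j\ge t}\delta z_j^TG_j\delta z_j+\delta x_N^Tp_{xx}\delta x_N=v^TH_tv+2v^TK_t\xi+(\text{terms in }\xi\text{ only}),
$$
and put $M_t=H_t+\rho I+A_t^TDA_t$. These matrices involve $V_x^j$ only for $j>t$.

For a reference multiplier $\bar{\mathbf s}$, define the costates
$$
\lambda_N=p_x,\qquad \lambda_j=q_x+c_x^T\bar s_j+f_x^T\lambda_{j+1}.
$$
If $(s_j,V_x^{j+1})$ is replaced by $(\bar s_j,\lambda_{j+1})$ in every $G_j$, then $H_t$ becomes the trailing block of $W(\mathbf u,\bar{\mathbf s})$. This identity and the argument of the next lemma are standard in stagewise Newton methods [2], [14].

**Lemma 1.** *Suppose that (1) is defined after stage $t$ and that $M_t\succ0$. Then $\lambda_{\min}(\hat Q^t_{uu}+\rho I)\ge\lambda_{\min}(M_t)$. The policy $\delta u_j=\alpha_j+\beta_j\delta x_j$ generates $v=v^0+\Phi_t\xi$, where*
$$
M_tv^0=-g_t-A_t^T(\boldsymbol\nu-\bar{\mathbf s}),\qquad M_t\Phi_t=-(K_t+A_t^TDB_t),
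$$
*and $g_t$ is the trailing part of $\nabla J+A^T\bar{\mathbf s}$. Moreover,*
$$
V_x^t=\lambda_t+B_t^T(\boldsymbol\nu-\bar{\mathbf s})+(K_t+A_t^TDB_t)^Tv^0. \tag{3}
$$
*For $t=0$, the step $\delta\mathbf u=v^0$, $\delta\mathbf y=-\mathbf r-A\delta\mathbf u$, $\delta\mathbf s=\boldsymbol\nu-\mathbf s+DA\delta\mathbf u$ solves the Newton system for $F$ with $W$ replaced by $H_0+\rho I$.*

*Proof.* Regard the $G_j$ as given. Then (1) is the Riccati recursion for minimising
$$
\sum_{j\ge t}\Big[(q_z+c_z^T\nu_j)^T\delta z_j+\tfrac12\delta z_j^T(G_j+c_z^TD_jc_z)\delta z_j+\tfrac\rho2\|\delta u_j\|^2\Big]+p_x^T\delta x_N+\tfrac12\delta x_N^Tp_{xx}\delta x_N .
$$
The Hessian in $v$ is $M_t$, and $\hat Q^t_{uu}+\rho I$ is a Schur complement in it. By the costate recursion, the linear part equals
$$
\lambda_t^T\xi+g_t^Tv+(\boldsymbol\nu-\bar{\mathbf s})^T(B_t\xi+A_tv).
$$
Minimising in $v$ gives $v^0+\Phi_t\xi$. The gradient of the minimum at $\xi=0$ is (3). The last claim follows by substitution. ∎

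We measure errors by
$$
e(w)=\max_i\Big\{\frac{\|\mathbf u-\mathbf u^\mu\|}{\sqrt\mu},\ \Big|\frac{s_i}{s_i^\mu}-1\Big|,\ \Big|\frac{y_i}{y_i^\mu}-1\Big|\Big\},\qquad E(w)=e(w)+\max_i\frac{|r_i|}{y_i^\mu}.
$$

**Lemma 2.** *Under Assumption 1 there is $\varepsilon_0>0$ with the following property. Suppose that $\mu\le\varepsilon_0$, $0\le\rho\le\mu^{-1/2}$, $e\le\varepsilon_0$ and $E\le\varepsilon_0(1+\rho)$. Then all $\hat Q^t_{uu}+\rho I\succ0$, and the step with $\gamma=1$ satisfies*
$$
E(w^+)\le C\vartheta,\qquad \vartheta:=e\,\frac{E+\rho}{1+\rho}.
$$

*Proof.* Take $\bar{\mathbf s}=\mathbf s^\mu$. Note that $e^2\le\vartheta\le2e$, and that
$$
D_i^{1/2}y_i^\mu\asymp D_i^{-1/2}s_i^\mu\asymp\sqrt\mu,\qquad \|D\|\le C/\mu. \tag{4}
$$
Also $\nu_i/s_i^\mu=(s_i/s_i^\mu)(r_i/y_i)+y_i^\mu/y_i=1+O(E)$, and $\|g_t\|\le C\sqrt\mu\,e$.

*The backward pass.* The active $D_i$ are of order $1/\mu$. By Assumption 1 and Finsler's lemma,
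$$
W(\mathbf u,\mathbf s^\mu)+\tfrac12A^TDA\succeq2\kappa I
$$
for some $\kappa\le\frac12$, once $\varepsilon_0$ is small.

Suppose that $\|V_x^j-\lambda_j\|\le C_1E$ for $j>t$. If $\varepsilon_0$ is small in terms of $C_1$, then $H_t$ is within $\kappa(1+\rho)$ of the trailing block of $W(\mathbf u,\mathbf s^\mu)$. Hence
$$
M_t\succeq\kappa(1+\rho)I+\tfrac12A_t^TDA_t,\qquad \|K_t\|+\|H_t\|\le C(1+\rho),
$$
with constants independent of $C_1$. Write $\|v\|_*^2=(1+\rho)\|v\|^2+\|D^{1/2}A_tv\|^2$. The Cauchy–Schwarz inequality gives
$$
M_tv=b+A_t^Tb'\ \Longrightarrow\ \|v\|_*\le C\big((1+\rho)^{-1/2}\|b\|+\|D^{-1/2}b'\|\big). \tag{5}
$$
Thus $\|v^0\|_*\le C\sqrt\mu E$, and (3) yields
$$
\|V_x^t-\lambda_t\|\le CE+C\big(\sqrt{1+\rho}+\mu^{-1/2}\big)\|v^0\|_*\le CE .
$$
Choosing $C_1$ to be this last constant closes a backward induction. So all $M_t\succ0$, and $H_0=W(\mathbf u^\mu,\mathbf s^\mu)+O(E)$. Applying (5) to $\Phi_t\xi$ also gives
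$$
\|\Phi_t\xi\|+\|D^{1/2}(B_t+A_t\Phi_t)\xi\|\le C\|\xi\|/\sqrt\mu. \tag{6}
$$

*The linear step.* Let $\hat w=w+\delta w$, with $\delta w$ from Lemma 1, and let $v=\hat{\mathbf u}-\mathbf u^\mu$. Using $F(w^\mu)=0$ and Taylor's theorem,
$$
\begin{aligned}
(H_0+\rho I)v+A^T(\hat{\mathbf s}-\mathbf s^\mu)&=b_1,&\|b_1\|&\le C(1+\rho)\sqrt\mu\,\vartheta,\\
Av+(\hat{\mathbf y}-\mathbf y^\mu)&=b_2,&\|b_2\|&\le C\mu e^2,\\
Y(\hat{\mathbf s}-\mathbf s^\mu)+S(\hat{\mathbf y}-\mathbf y^\mu)&=b_3,&\|b_3\|&\le C\mu e^2 .
\end{aligned}
$$
Here $b_1=(H_0-W(\mathbf u^\mu,\mathbf s^\mu)+\rho I)(\mathbf u-\mathbf u^\mu)+O(\mu e^2)$, and $b_3$ is the element-wise product of $\mathbf s-\mathbf s^\mu$ and $\mathbf y-\mathbf y^\mu$. Elimination gives $M_0v=b_1+A^T(Db_2-Y^{-1}b_3)$. By (4) and (5), $\|v\|\le C\sqrt\mu\,\vartheta$.

Divide the third equation by $\mu$. It shows that if one of $\hat s_i,\hat y_i$ has relative error $O(\vartheta)$, then so does the other. For inactive constraints, the second equation gives this bound for $\hat y_i$. The first equation gives
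$$
\|A^T(\hat{\mathbf s}-\mathbf s^\mu)\|\le C(1+\rho)\sqrt\mu\,\vartheta\le C\vartheta,
$$
so linear independence gives the bound for the active $\hat s_i$. Therefore $e(\hat w)\le C\vartheta$. In particular, $\delta z_t=O(\sqrt\mu\,e)$.

*The nonlinear forward pass.* We have $\Delta x_{t+1}=f_z\Delta z_t+d_{t+1}$ with $\|d_{t+1}\|\le C\|\Delta z_t\|^2$. By linearity, $\Delta z-\delta z$ is the sum over $j$ of the linear closed-loop responses to $\xi=d_j$ at stage $j$.

Suppose that $\Delta z_j=O(\sqrt\mu\,e)$ for $j<t$. Then $d_j=O(\mu e^2)$ for $j\le t$, and (6) gives $\Delta z_t-\delta z_t=O(\sqrt\mu\,e^2)$. By induction this holds for all $t$, and (6) further gives
$$
\|D^{1/2}(\mathbf y^+-\hat{\mathbf y})\|\le C\sqrt\mu\,e^2 .
$$
Since $\mathbf s^+-\hat{\mathbf s}=-D(\mathbf y^+-\hat{\mathbf y})$, (4) implies $e(w^+)\le e(\hat w)+Ce^2$. Finally,
$$
r_t^+=c(z_t^+)-c(z_t)-c_z\Delta z_t=O(\mu e^2),
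$$
and every $y_i^\mu\ge\kappa\mu$. ∎

**Theorem 1.** *Under Assumption 1 there is $\varepsilon>0$ such that the following holds whenever $\mu\le\varepsilon$ and $e(w^0)\le\varepsilon$. Keep $\mu$ fixed, take full steps, and use $\rho=\mu^{-1/2}$ at the first iteration and $\rho=0$ afterwards. This is a run, it converges to $w^\mu$, and $E(w^{k+1})\le CE(w^k)^2$ for $k\ge1$. In particular,*
$$
R_{\rm warm}(\mu)\ge\kappa\sqrt\mu,\qquad R_{\rm all}(\mu)\ge\kappa\mu .
$$

*Proof.* Since $\mathbf r(w^\mu)=0$, we have $E(w^0)\le Ce(w^0)/\sqrt\mu$. Lemma 2 therefore applies to the first step and gives $E(w^1)\le C\varepsilon$. With $\rho=0$ it gives $E(w^+)\le CE(w)^2$. The iterates are positive because $E<1$. The two radii follow from the definition of $e$. ∎

### C. Properties under an active state constraint

The order $\sqrt\mu$ cannot be improved on any problem of the following class. The horizon $N\ge2$ and the dimensions are arbitrary.

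**Assumption 2.** Exactly one constraint is active at $w^\star$. It is a state constraint $h(x_1)\le0$ at stage 1, and $h_x(x_1^\star)\cdot f_{uu}(x_0,u_0^\star)\succ0$.

We mark the quantities belonging to this constraint by the subscript $\circ$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $K\ge1$ there is $\varepsilon>0$ with the following property. Suppose that $0<\delta\le\varepsilon$ and that a positive $w^0$ satisfies*
$$
\|w^0-w^\star\|\le K\delta,\qquad h(x_1)\ge\delta,\qquad y_\circ\le\varepsilon\delta^2 .
$$
*Then every run from $w^0$ whose barrier parameters are at most $\varepsilon\delta^2$ has $h(x_1)\ge\delta/2$ at all iterates. If the run is infinite, its inputs converge to an infeasible point.*

*Proof.* Constants may depend on $K$, but not on $\varepsilon$ or $\delta$. Let $\mathcal R$ be the set of positive iterates with
$$
s_\circ\ge s_\circ^\star/2,\qquad y_\circ\le\varepsilon\delta^2,\qquad h(x_1)\ge\delta/2,
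$$
and with all components other than $s_\circ$ within $2K\delta$ of those of $w^\star$. Consider a step from $w\in\mathcal R$. For inactive constraints, $s_i$, $r_i$, $D_i$ and $\nu_i$ are $O(\delta)$.

Let $\lambda_t^\star$ be the optimal costates. We claim, uniformly in $\rho$, that
$$
V_x^t=\lambda_t^\star+O(\delta),\quad V_{xx}^t=O(1)\quad(t\ge2),\qquad \alpha_t=O(\delta),\quad\beta_t=O(1)\quad(t\ge1).
$$
Assume this after stage $t\ge1$. The active constraint does not enter $M_t$, so $M_t$ equals $\rho I+O(\delta)$ plus a trailing block of $W(\mathbf u^\star,\mathbf s^\star)$. That block is positive definite, because $u_t,\dots,u_{N-1}$ do not affect $h(x_1)$. Lemma 1 then bounds $(\hat Q^t_{uu}+\rho I)^{-1}$. As $\hat Q_u^t=O(\delta)$ and $\hat Q_{ux}^t=O(1)$, the claim follows for stage $t$.

At stage 1 the same formulas give
$$
V_x^1=\nu_\circ h_x+O(1),\qquad V_{xx}^1=D_\circ h_xh_x^T+O(1+s_\circ).
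$$
Put $a=f_u^Th_x$, with $f_u$ taken at stage 0. Assumption 1 gives $\|a\|\ge\kappa$. Put also
$$
\zeta=\nu_\circ/D_\circ=r_\circ+\mu/s_\circ\in[\delta/2,\ C\delta].
$$
Dividing the equation for $\alpha_0$ by $D_\circ=s_\circ/y_\circ$, we obtain
$$
(aa^T+B)\alpha_0=-\zeta a+O(y_\circ),\qquad B=\zeta\,h_x\cdot f_{uu}+(\rho/D_\circ)I+O(y_\circ).
$$
By Assumption 2, all eigenvalues of $B$ are of order $\delta+\rho/D_\circ$. Let $\omega=a^TB^{-1}a$, so that $\omega\le C/\delta$. The Sherman–Morrison formula gives $(aa^T+B)^{-1}a=B^{-1}a/(1+\omega)=O(1)$. Consequently $\alpha_0=O(\delta)$ and, for small $\varepsilon$,
$$
r_\circ+a^T\alpha_0=\frac{\zeta}{1+\omega}-\frac{\mu}{s_\circ}+O(y_\circ)\ge\kappa\delta^2. \tag{7}
$$

With $h_x$ frozen, $u\mapsto h_x^Tf(x_0,u)$ is convex near $u_0^\star$. Hence $h_x^T\Delta x_1\ge\gamma a^T\alpha_0$. By (2) and (7),
$$
y_\circ^+\le y_\circ-\gamma\kappa\delta^2,\qquad s_\circ^+\ge s_\circ\big(1-\gamma+\gamma\kappa\delta^2/y_\circ\big)\ge s_\circ .
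$$
All states, inputs and inactive multipliers and slacks change by $O(\gamma\delta)$.

The slack $y_\circ$ must remain positive. So the lengths of all steps taken from $\mathcal R$, up to and including a first exit, sum to at most $\varepsilon/\kappa$. The accumulated change in the other variables just listed is at most $C\varepsilon\delta$. For small $\varepsilon$ there is therefore no exit, and the inputs have finite total variation. ∎

**Corollary 1.** *Under Assumptions 1 and 2, $R_{\rm warm}(\mu)=\Theta(\sqrt\mu)$ as $\mu\to0$.*

*Proof.* Let $d=2\nabla_{\mathbf u}h/\|\nabla_{\mathbf u}h\|^2$, evaluated at $\mathbf u^\star$. Start from $(\mathbf u^\mu+\delta d,\mathbf s^\mu,\mathbf y^\mu)$. Then $h(x_1)=2\delta+O(\delta^2+\mu)$ and $y_\circ=O(\mu)$. Theorem 2 applies with $K=\|d\|+1$ and $\delta=C_0\sqrt\mu$, for a large constant $C_0$ and small $\mu$. Theorem 1 gives the opposite bound. ∎

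**Remark 2.** Newton's method has no such restriction. Under Assumption 1, its full steps converge to $w^\mu$ from a ball around $w^\star$ that is independent of small $\mu$, because $F'(w^\star)$ is nonsingular (cf. [11]). If the ball is small and the start is positive with all $s_iy_i\le2\mu$, the iterates also stay positive. Indeed, for an active constraint, $s_iy_i^+=\mu-y_i\delta s_i$ and $|\delta s_i|\le s_i/4$. Thus $s_iy_i^+\in[\mu/2,3\mu/2]$ and $s_i^+y_i^+\le2\mu$. For an inactive constraint, exchange $s$ and $y$.

## IV. Examples

### A. Driving to a deadline

Fix $N\ge2$, an integer $P\ge2$ and a number $L>3$. Consider the scalar problem
$$
x_0=0,\qquad f(x,u)=x+\varphi(u),\qquad c(x,u)=x-1,\qquad q(x,u)=\tfrac12u^2,\qquad p=0. \tag{8}
$$
Here $\varphi(u)=u^{-1/(P-1)}$ for $u\ge L^{1-P}$. We extend $\varphi$ smoothly to the left with $\varphi''>0$, so that $\varphi>0$ and $\varphi'<0$ everywhere. For $P=2$, the input is the speed on a road segment, the state is the elapsed time, and the constraint is a deadline.

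Write $T=N-1$. The cost is strongly convex and the constraints are convex. Increasing all inputs decreases $x_1,\dots,x_T$, so the linearised constraints are strictly feasible at every point. The unique solution is $u_t=T^{P-1}$ for $t<T$ and $u_T=0$. Only $x_T\le1$ is active there, and Assumption 1 holds.

Let $\Omega$ be the set of positive iterates satisfying
$$
\mathbf r\ge0,\qquad x_T>3,\qquad r_T\le\min\Big\{L-1,\ \tfrac12(x_T/3)^P\Big\}.
$$

**Theorem 3.** *For problem (8), every run that starts in $\Omega$ remains in $\Omega$. In particular, the constraint violation always exceeds $2$. At all its iterates $\hat Q_{uu}^t\ge1$, so no regularisation is ever required.*

*Proof.* Let $w\in\Omega$. Since $c$ is affine, (2) gives $\mathbf r^+=(1-\gamma)\mathbf r$ exactly. Since $x_T<1+r_T\le L$, we have $\varphi(u_t)<L$ for $t<T$. At these inputs,
$$
u_t>0,\qquad \varphi'^2=\varphi\varphi''/P. \tag{9}
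$$
Also $\mathbf r\ge0$ implies $\boldsymbol\nu>0$.

At stage $T$ we have $\hat Q_{uu}^T=1$, $V_x^T=\nu_T>0$ and $V_{xx}^T=D_T>0$. For $t<T$, suppose that $\lambda=V_x^{t+1}$ and $\sigma=V_{xx}^{t+1}$ are positive. Then $\hat Q_{uu}^t=1+\lambda\varphi''+\sigma\varphi'^2\ge1$. Put $\Lambda=\hat Q_{uu}^t+\rho$ and $\theta_t=\sigma\varphi'^2/\Lambda\in(0,1)$. From (1),
$$
\alpha_t=-\frac{u_t+\lambda\varphi'}{\Lambda},\qquad \varphi'\beta_t=-\theta_t,
$$
$$
V_x^t=\nu_t+(1-\theta_t)\lambda-\frac{\sigma\varphi'u_t}{\Lambda}>0,\qquad V_{xx}^t=D_t+(1-\theta_t)\sigma>0 .
$$
So positivity holds at every stage. Using (9) and $\Lambda\ge\lambda\varphi''$, we obtain a bound that is free of all parameters:
$$
\varphi'\alpha_t\ge-\frac{\lambda\varphi'^2}{\Lambda}\ge-\frac{\varphi(u_t)}{P}.
$$

In the forward pass, convexity of $\varphi$ gives
$$
\Delta x_{t+1}\ge\Delta x_t+\varphi'\Delta u_t\ge(1-\theta_t)\Delta x_t-\gamma\varphi(u_t)/P .
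$$
By induction, $\Delta x_t\ge-\gamma x_t/P$ for $t\le T$. Hence $x_T^+\ge(1-\gamma/P)x_T>3/2$. Bernoulli's inequality $(1-\gamma/P)^P\ge1-\gamma$ now yields
$$
r_T^+=(1-\gamma)r_T\le\tfrac12(x_T^+/3)^P .
$$
If $x_T^+\le3$, then $r_T^+\le\frac12$. This contradicts $r_T^+=x_T^+-1+y_T^+>\frac12$. Thus $w^+\in\Omega$. ∎

No fixed amount of initial slack prevents the failure.

**Corollary 2.** *For every $N\ge2$ and $\bar y\ge1$, there are an instance of (8) and initial inputs with violation $3$ such that every run, from any positive multipliers and any slacks in $[1,\bar y]$, has violation greater than $2$ throughout. For this instance $\Omega$ has nonempty interior.*

*Proof.* Take $L>\bar y+4$ and $(4/3)^P>2(\bar y+3)$. Choose the inputs so that $x_T=4$. Then $\mathbf r\ge0$ and $r_T\le\bar y+3$, so the start lies in $\Omega$. With all slacks slightly above $1$, every inequality defining $\Omega$ is strict. ∎

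**Remark 3.** The proof of Theorem 3 uses no property of the multipliers except positivity. It therefore also covers separate dual step lengths and arbitrary positive multiplier resets.

The next result identifies the term $V_x^{t+1}\cdot f_{zz}$ as the cause. The replacement it uses is the one proposed in [7].

**Theorem 4.** *For problem (8), fix $\mu>0$ and $w^0\in\Omega$. For every sufficiently small constant $\gamma>0$, the damped Newton iteration $w^+=w-\gamma F'(w)^{-1}F(w)$ stays positive and converges to the unique positive zero of $F$. So does (1)–(2) with $\rho=0$, if $V_x^{t+1}$ in $G_t$ is replaced by the costate $\lambda_{t+1}$ for $\bar{\mathbf s}=\mathbf s$.*

*Proof.* At positive points $W\succeq I$, so $F'$ is nonsingular. The equation $F(w)=(b_1,b_2,b_3)$ is the optimality system for minimising the strongly convex function
$$
J(\mathbf u)-b_1^T\mathbf u-\sum_i(b_{3,i}+\mu)\log\big(b_{2,i}-c_i(\mathbf u)\big).
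$$
Hence $F$ is a diffeomorphism from the positive points onto an open set.

Along the segment from $0$ to $F(w^0)$ we have $b_2\ge0$ and $b_3+\mu\mathbf 1>0$. Strict feasibility of (8) shows that the minimiser exists there. So the image of $F$ contains a compact neighbourhood $\mathcal K$ of this segment.

For the modified iteration $H_0=W$, so by Lemma 1 its linear step is the Newton step. On $F^{-1}(\mathcal K)$ its gains are bounded, and its forward pass differs from the damped linear step by $O(\gamma^2\|F\|^2)$. For small $\gamma$, both methods therefore preserve positivity on this compact set and satisfy
$$
\|F(w^+)-(1-\gamma)F(w)\|\le C'\gamma^2\|F(w)\|^2,
$$
where $C'$ depends on $\mathcal K$ and $\mu$. While $F(w^k)\in\mathcal K$, it follows that
$$
\|F(w^{k+1})\|\le(1-\gamma/2)\|F(w^k)\|,\qquad \|F(w^{k+1})-(1-\gamma)^{k+1}F(w^0)\|\le2C'\gamma\|F(w^0)\|^2 .
$$
For small $\gamma$ the second bound keeps all $F(w^k)$ in $\mathcal K$, and the first gives convergence. ∎

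### B. A disc and a half-plane

Here we show that the bound on $R_{\rm all}$ in Theorem 1 is sharp as well. Let $N=2$, $x_0=0$, $p=0$ and $u_0=(a,b)$. The two stages are
$$
\begin{aligned}
t=0:&\quad f=x+a+\tfrac12(a^2+b^2),& q&=-a-b,& c&=b,\\
t=1:&\quad f=x,& q&=\tfrac12\|u_1\|^2,& c&=x .
\end{aligned}\tag{10}
$$
The problem is convex. It has the regular solution $\mathbf u=0$, $s_0=s_1=1$, with both constraints active.

**Theorem 5.** *For problem (10) and every sufficiently small $\bar\mu>0$ there is $\eta_0>0$ with the following property. Start from*
$$
a=b=\bar\mu,\qquad u_1=0,\qquad s_0=s_1=1,\qquad y_0=\bar\mu^4,\qquad y_1=\eta\in(0,\eta_0].
$$
*Then every run with barrier parameters at most $\bar\mu$ has $x_1\ge\bar\mu/2$ at all iterates.*

The idea is that the first constraint forbids long steps, while short steps drive $s_1$ so high that the stalling of Theorem 2 sets in.

*Proof.* Let $\mathcal R$ be the set of positive iterates with
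$$
a,b\in[\bar\mu/2,2\bar\mu],\qquad s_0,s_1\ge1,\qquad y_0\le\bar\mu^2,\qquad y_1\le\bar\mu^3 .
$$
We first estimate one step from $\mathcal R$. Here $V_x^1=\nu_1$ and $V_{xx}^1=D_1$. Both $r_t$ and $\zeta_t:=\nu_t/D_t=r_t+\mu/s_t$ lie in $[\bar\mu/2,4\bar\mu]$. Write $\alpha_0=(\alpha_a,\alpha_b)$ and
$$
\tau=\zeta_1+\rho/D_1\ge\bar\mu/2,\qquad \theta=D_0/D_1,\qquad \psi=\zeta_1+(1+a)\alpha_a+b\alpha_b .
$$
After division by $D_1$, the equations for $\alpha_0$ become
$$
\tau\alpha_a=D_1^{-1}-(1+a)\psi,\qquad (\tau+\theta)\alpha_b=D_1^{-1}-b\psi-\theta\zeta_0 .
$$
Since $D_1^{-1}\le\bar\mu^3$, substituting these into the definition of $\psi$ gives
$$
\psi\Big[1+\frac{(1+a)^2}{\tau}+\frac{b^2}{\tau+\theta}\Big]=\zeta_1+O(\bar\mu^2).
$$
Thus $\psi\asymp\bar\mu\tau/(1+\tau)$. For a constant $\kappa\in(0,1)$, fixed from now on,
$$
\psi\ge2\kappa\bar\mu^2,\qquad \alpha_0=O(\bar\mu),\qquad |\alpha_b|\le C\bar\mu^2+4\bar\mu\,\theta/\tau. \tag{11}
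$$
Convexity gives $\Delta x_1\ge\gamma(\psi-\zeta_1)$. By (2),
$$
y_1^+\le y_1+\gamma\big(\bar\mu/s_1-2\kappa\bar\mu^2\big),\qquad s_1^+\ge s_1\big(1+\gamma\kappa\bar\mu^2/y_1\big), \tag{12}
$$
$$
y_0^+=y_0-\gamma(r_0+\alpha_b),\qquad s_0^+=(1-\gamma)s_0+\gamma D_0(\zeta_0+\alpha_b). \tag{13}
$$
Moreover $s_0^+\ge1$, because
$$
D_0(\zeta_0+\alpha_b)=\frac{\zeta_0+(D_1^{-1}-b\psi)/\tau}{D_0^{-1}+(D_1\tau)^{-1}}\ge\frac{\bar\mu/4}{3\bar\mu^2}\ge1 .
$$

We now follow the run, assuming inductively that the earlier iterates lie in $\mathcal R$. Put $\Lambda=1/(\kappa\bar\mu)$. By (12), $s_1$ increases.

*While $s_1<\Lambda$.* From (12) and Bernoulli's inequality,
$$
\frac{y_1^+}{y_1}\le1+\Lambda\frac{\gamma\kappa\bar\mu^2}{y_1}\le\Big(\frac{s_1^+}{s_1}\Big)^{\Lambda},\qquad \gamma\le\frac{y_1(s_1^+-s_1)}{\kappa\bar\mu^2}.
$$
So at an iterate with $s_1<\Lambda$ we have $y_1\le\eta\Lambda^\Lambda$, and the preceding step lengths sum to at most $\eta\Lambda^{\Lambda+1}/(\kappa\bar\mu^2)$. Both bounds tend to zero with $\eta$.

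As long as $s_0\le2$ and $y_0\ge\bar\mu^4/2$, (13) changes $s_0$ and $y_0$ by at most $\gamma$ times a constant depending on $\bar\mu$. We can therefore choose $\eta_0$ so that every iterate with $s_1<\Lambda$ satisfies
$$
s_0\le2,\qquad \bar\mu^4/2\le y_0\le2\bar\mu^4,\qquad y_1\le\bar\mu^6,
$$
and the preceding step lengths sum to at most $\bar\mu^3$.

*The step that reaches $s_1\ge\Lambda$, if there is one.* Before this step $\theta\le4\bar\mu^2$. So (11) gives $\alpha_b=O(\bar\mu^2)$, and hence $r_0+\alpha_b\ge\bar\mu/4$. Positivity of $y_0^+$ forces $\gamma\le8\bar\mu^3$. By (12), $y_1^+\le9\bar\mu^4$.

*Afterwards.* Now $\bar\mu/s_1\le\kappa\bar\mu^2$, so $y_1^+\le y_1-\gamma\kappa\bar\mu^2$. The remaining step lengths sum to at most $9\bar\mu^2/\kappa$.

In all cases the total step length is $O(\bar\mu^2)$. Hence $a$, $b$ and $y_0$ move by $O(\bar\mu^3)$ in total, while $y_1\le9\bar\mu^4$ and $s_0,s_1\ge1$. The run never leaves $\mathcal R$, and there $x_1\ge a\ge\bar\mu/2$. ∎

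**Corollary 3.** *For problem (10), $R_{\rm all}(\mu)=\Theta(\mu)$ as $\mu\to0$.*

*Proof.* With $\bar\mu=\mu$, the start in Theorem 5 is within $O(\mu)$ of $w^\mu$, and $w^\mu$ is feasible. Theorem 1 gives the opposite bound. ∎

By Remark 2, full Newton steps converge from this start. The slack $\eta$ in our proof is exponentially small in $1/\mu$, so Corollary 1 is the more relevant statement for warm starts.

## V. Conclusions

Infeasible-IPDDP is not globally convergent, even on strongly convex scalar problems, and no rule for its step length, regularisation or barrier parameter can make it so. At regular solutions and for small fixed $\mu$, its worst-case basin has radius $\Theta(\sqrt\mu)$ for centred multipliers and slacks, and $\Theta(\mu)$ in general. On the deadline problem, the costate substitution of [7] with short steps removes the failure.

The results do not cover Feasible-IPDDP, restoration phases or slack resets. The local stalling theorems also leave open an escape by raising the barrier parameter, although Theorem 3 excludes this on the deadline problem. It remains to characterise stalling when state constraints are active at arbitrary stages and the dynamics have indefinite curvature.
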